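\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf A Short Proof That HITS Can Be Slow to Converge in Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}{0.91\textwidth}
\textbf{Abstract.} Peserico and Pretto showed that HITS may need
exponentially many iterations to settle on $h$ of the top $k$ nodes of an
undirected graph, for any $k>h>5$. We give a short proof of their theorem,
using cliques with paths attached. On the same number of nodes, it yields a
bound whose exponent is more than eight times larger. The only outside fact
it uses is that a connected graph has a positive eigenvector.
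\end{minipage}
\end{center}

\section{\large HITS}

Kleinberg's HITS algorithm~\cite{K99} gives each node of a graph an
\emph{authority} score and a \emph{hub} score. All hub scores start at $1$.
In one iteration, each node takes as its authority score the total hub score
of the nodes linking to it, and then as its hub score the total authority
score of the nodes it links to. The two score vectors are also rescaled. This
has no effect on ranks, so we omit it.

On an undirected graph with adjacency matrix $A$, both updates are
multiplications by $A$. Writing $\one$ for the all-ones vector, we call
$A^t\one$ the vector of \emph{scores at time $t$}. Iteration $\tau$ produces
the authority scores at time $2\tau-1$ and the hub scores at time $2\tau$.

\section{\large Convergence in Rank}

HITS is used to order nodes, so one wants to know when the top of the order
stops changing. We use the definition of Peserico and Pretto~\cite{PP08}.

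\begin{definition}
The {\em top $k$ set} of a score vector consists of the nodes that are
strictly outscored by fewer than $k$ nodes. An iterative algorithm {\em
converges on $h$ of the top $k$ ranks in $\tau$ steps} if some $h$ nodes lie
in the top $k$ set at step $\tau$ and at every later step.
\end{definition}

The main theorem of~\cite{PP08} concerns $k>h>5$ and odd
$n\geq\max(3,\frac{k-h+2}{2})$. It provides an undirected graph on
\begin{equation}
\label{eq:N}
N=\Big\lceil\frac{k-2}{h-3}\Big\rceil(2n+h-3)+1
\end{equation}
nodes where convergence on $h$ of the top $k$ ranks takes more than
$\bar t=\frac{3\ln(7/6)}{4e}(\frac{h-3}{2})^{(n-1)/2}$ steps. For $N\geq 2k$
the bound is also stated as $h^{\Omega(Nh/k)}$. A later article by the same
authors~\cite{PP12} gives upper and almost matching lower bounds, and treats
weighted graphs. We have seen only its abstract, and compare our proof with
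that of~\cite{PP08}.

We keep the plan of~\cite{PP08}: one component slowly overtakes several copies
of itself, each lacking a single remote vertex. There the race is followed
step by step, through an induction on growth ratios and a count of timestamped
pebbles. We choose a different component, whose scores can be bounded at all
times at once by a single eigenvector.

That component, the \emph{kite} or lollipop, is well known in spectral graph
theory. Cioab\u{a} and Gregory~\cite{CG07} computed its positive eigenvector,
and our Lemma~\ref{lem:vector} is a crude form of their calculation. Two kites
joined at their tails are the standard example of a small spectral
gap~\cite{S13,LTW26}. Comparing two eigenvalues by pairing their eigenvectors,
as we do in~(\ref{eq:gap}), is also a standard device.

\section{\large HITS Converges Slowly on Kites}

This section proves the following form of the theorem.

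\begin{theorem}
\label{thm:main}
Let $h,k,n$ be integers with $k>h>5$ and $n\geq\frac{k-h+2}{2}$, and let $N$
be given by~(\ref{eq:N}). On some undirected graph with $N$ vertices, HITS
needs more than $\frac12(h-3)^{4n-3}$ iterations to converge on $h$ of the top
$k$ ranks, whether it ranks by authority or by hub score. If $N\geq 2k$, the
graph can be chosen so that the number of iterations needed is also
$h^{\Omega(Nh/k)}$.
\end{theorem}

Since $\frac12(h-3)^{4n-3}>\bar t$, this contains the theorem of~\cite{PP08}.

For integers $m\geq3$ and $r\geq1$, the kite $\Lambda_r$ consists of a clique
on $m+2$ vertices and a path $v_0,v_1,\dots,v_r$ that meets the clique only in
$v_0$. We call $v_1,\dots,v_r$ its \emph{tail}. Put
$c=\lceil\frac{k-2}{h-3}\rceil$ and $s=2n+h-3$, and fix any integer $m$ with
\begin{equation}
\label{eq:m}
3\leq m\leq h-3 \qquad\mbox{and}\qquad c(m+2)\geq k,
\end{equation}
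for example $m=h-3$. Let $p=s-m-2\geq 2n-2\geq 2$. Our graph is the disjoint
union of one \emph{long} kite $\Lambda_{p+1}$ and $c-1$ \emph{short} kites
$\Lambda_p$. It has $cs+1=N$ vertices, of which $s+1\geq k$ lie in the long
kite.

Lemma~\ref{lem:vector} describes the positive eigenvector of a kite, and
Lemma~\ref{lem:scores} bounds the scores in terms of it. We then show that the
top $k$ set stays inside the cliques for a long time, but ends up inside the
long kite. Only the $m+2<h$ vertices of one clique can belong to it in both
periods.

Consider any kite $\Lambda_r$, with adjacency matrix $A$. By the
Perron--Frobenius theorem~\cite{HJ13}, the adjacency matrix of a connected
graph has an eigenvector with all entries positive. Let $x$ be such a vector,
scaled so that $x(v_0)=1$, and let $Ax=\lambda x$. Inequalities between
vectors are entrywise, and multiplication by $A$ preserves them.

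\begin{lemma}
\label{lem:vector}
We have $\lambda\geq m+1$, $x(v_i)\leq m^{-i}$ on the tail, and
$\frac{14}{15}\leq x\leq1$ on the clique.
\end{lemma}

\begin{proof}
The eigenvalue equation at a clique vertex with the least value of $x$ gives
$\lambda\geq m+1$. Set $x(v_{r+1})=0$. For $i=r,\dots,1$ in turn,
$x(v_{i+1})\leq x(v_i)$ implies
$x(v_{i-1})=\lambda x(v_i)-x(v_{i+1})\geq m\,x(v_i)$. Hence
$x(v_i)\leq m^{-i}$. Finally, subtracting the equation at a clique vertex
$u\neq v_0$ from that at $v_0$ gives
$1-x(u)=x(v_1)/(\lambda+1)\in[0,\frac1{15}]$.
\end{proof}

\begin{lemma}
\label{lem:scores}
For all $t\geq0$,
$\ \lambda^t x\leq A^t\one\leq\frac32\lambda^t x+2^t\one$.
\end{lemma}

\begin{proof}
The lower bound follows from $x\leq\one$. For the upper bound let
$z=\one-\frac32x$. The inequality $Az\leq2z$ says that
$\deg(u)-2\leq\frac32(\lambda-2)x(u)$ at every vertex $u$. This holds by
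Lemma~\ref{lem:vector}: the left side is at most $0$ on the tail, is
$m\leq\frac32(m-1)$ at $v_0$, and is $m-1$ on the rest of the clique, where
$\frac32x\geq1$. Iterating, $A^tz\leq2^tz\leq2^t\one$, which is the claim.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Let $A,x,\lambda$ now refer to the long kite. Let $y,\mu$ be the corresponding
eigenvector and eigenvalue of a short kite, and extend $y$ to the long kite by
$y(v_{p+1})=0$. Then $Ay$ agrees with $\mu y$ except at $v_{p+1}$, where it
equals $y(v_p)$. So $\lambda\,x^Ty=x^TAy=\mu\,x^Ty+x(v_{p+1})y(v_p)$. Since
$x^Ty\geq x(v_0)y(v_0)=1$, Lemma~\ref{lem:vector} gives
\begin{equation}
\label{eq:gap}
0<\lambda-\mu\leq 1/M,\qquad\mbox{where } M=m^{2p+1}.
\end{equation}

\emph{Early times.} Let $3\leq t\leq M$, and recall that $\lambda\geq4$. By
the two lemmas and~(\ref{eq:gap}), every clique vertex of every kite has score
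at least
\[
\tfrac{14}{15}\mu^t
\;\geq\;\tfrac{14}{15}\big(1-\tfrac1{4M}\big)^t\lambda^t
\;\geq\;\tfrac{14}{15}\cdot\tfrac34\lambda^t
\;=\;\tfrac7{10}\lambda^t,
\]
while every tail vertex has score at most
$\frac12\lambda^t+2^t\leq\frac58\lambda^t$. There are $c(m+2)\geq k$ clique
vertices, so the top $k$ set contains only clique vertices.

\emph{Late times.} By Lemma~\ref{lem:scores}, scores in the long kite are at
least $\lambda^t\min_u x(u)$, while those in the short kites are at most
$\frac32\mu^t+2^t=o(\lambda^t)$. The long kite has at least $k$ vertices, so
for all large $t$ it contains the top $k$ set.

Thus an early and a late top $k$ set share at most $m+2<h$ vertices. Iteration
$\lfloor M/2\rfloor$ produces both of its score vectors at early times, so
HITS needs more than $M/2$ iterations. For $m=h-3$ we have $p=2n-2$ and
$M=(h-3)^{4n-3}$, which proves the first assertion.

The second assertion only needs another choice of $m$.\footnote{It does not
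follow from the first, or from the value of $\bar t$, when $h$ is close to
$k$. For $k=h+1$ and $n=3$ we have $N\geq2k$, yet both bounds are polynomial
in $h$.} Let $N\geq2k$ and take the least $m$ allowed by~(\ref{eq:m}), so that
$m+2=\max(5,\lceil k/c\rceil)$. From $s\geq7$ and $k/c\leq(s+1)/2$ we get
$m+2\leq3s/4$, that is, $p\geq s/4$. From $c\leq2\frac{k-2}{h-3}\leq4k/h$ we
get $h\leq4(m+2)\leq m^3$ and $s\geq(N-1)h/(4k)$. Hence
$M/2\geq m^{2p}\geq h^{(N-1)h/(24k)}$. Of the two graphs we have built, the
one with the larger $M$ meets both bounds. \hfill$\Box$

\section{\large Conclusions and Open Problems}

The slow rank convergence of HITS follows from two properties of kites. Their
scores follow the positive eigenvector closely from the first few steps on,
and one more tail vertex raises the eigenvalue by a positive but exponentially
small amount.

We have proved lower bounds only and, as in~\cite{PP08}, our graphs are
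disconnected; for upper bounds see~\cite{PP12}. We do not know how far the
exponent $4n-3$ can be raised on the same number of vertices.

\end{document}
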